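# Exact Decay Rates of Tame Monotone Systems via Max-separable Lyapunov Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A max-separable Lyapunov function certifies that a monotone system is asymptotically stable, with or without delays. We ask whether it can be chosen, without solving the system, so that it also gives the true decay rate of each state component. We answer this for locally Lipschitz vector fields that are tame near the origin, which includes all polynomial and analytic fields. Without delays, each component of a positive solution converging to the origin either is asymptotic to $c_it^{-q_i}$ or has a definite exponential rate. These constants are the same for all such solutions and are determined by static equations. In the analytic case the $q_i$ are rational. For delays of regular growth, including constant, power and proportional delays, the same alternative holds with $t$ replaced by a clock attached to the delay, although the exponential rate may then be infinite. The exponents $q_i$ are unchanged by bounded delays and by diagonal scalings bounded above and away from zero. Under delays $\tau(t)\sim at^\beta$ with $0\le\beta<1$, they are continuous piecewise affine functions of $\beta$. No homogeneity, irreducibility or nondegeneracy is assumed.

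## I. Introduction

A dynamical system is monotone if ordered initial conditions produce ordered trajectories. Models of this kind are common in population dynamics, chemical kinetics and power control, and their general theory is presented in [1].

The qualitative stability theory of these systems is well developed. An asymptotically stable equilibrium admits a local max-separable Lyapunov function, which can be constructed from one decreasing trajectory [2]. Feyzmahdavian, Besselink and Johansson [3] identified such functions with paths along which the vector field is negative. They used these paths to show that asymptotic stability survives diagonal scalings and time-varying, possibly unbounded, delays.

These results do not say how fast solutions converge. When the linearization is degenerate, the available rate results rely on special structure. For homogeneous monotone systems, upper bounds under bounded and unbounded delays were derived in [4]. Appleby [5] obtained sharp rates for the scalar equation $\dot x(t)=-a\phi(x(t))+b\phi(x(t-\tau(t)))$ with $a>b>0$ and $\phi$ regularly varying. Hoang [6] found exact asymptotics for a class of delay-free systems, not necessarily monotone, with a homogeneous principal part. Converse theorems such as [7] characterize a prescribed decay bound by a Lyapunov function, but do not identify the decay law of a given system.

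This paper asks whether, among the many paths allowed in [3], there is one that is defined by a static equation and that solutions actually follow. We construct such a path for every asymptotically stable monotone system whose vector field is locally Lipschitz and tame, in the sense of Section II-C. This gives three results on positive solutions that converge to the origin.

First, without delays, each component either obeys an exact power law or decays exponentially. The exponent and the leading coefficient of the power law do not depend on the solution. For analytic fields the exponent is rational. General polynomial systems, in contrast, can exhibit logarithmic factors, irrational exponents and coefficients that depend on the initial state.

Second, for delays of regular growth (Assumption 3), the same alternative holds in a clock that counts elapsed delay intervals. One max-separable Lyapunov function is asymptotically exact in every component that does not decay superexponentially in this clock.

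Third, we give quantitative versions of the robustness results of [3]. Bounded delays and sector-bounded scalings preserve the power-law exponents. Delays asymptotic to $at^\beta$, $\beta<1$, change them in a piecewise affine way.

The proofs borrow two ideas. Delay clocks, together with comparison functions run slightly too fast or too slowly, are used for scalar equations in [5], [8]. Reading long-run behavior from the expansion of a discounted static equation goes back to Bewley and Kohlberg [9] for stochastic games, with an o-minimal version in [10]. The operators in those works are nonexpansive, whereas our flows need not be. The new step is to give each component its own discount rate, chosen so that the static solution reproduces these rates as its logarithmic derivatives.

Section II collects preliminaries. Sections III and IV state the results without and with delays, Section V gives applications, and Section VI concludes. The theorems are proved in the Appendix.

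*Notation.* Inequalities, products and the maximum $\vee$ of vectors are taken componentwise, and $x<y$ means $x_i<y_i$ for all $i$. We write $[0,v]=\{x:0\le x\le v\}$, $|\cdot|$ for the maximum norm, and $\mathbf 1$ for the vector of ones. The relation $a\sim b$ means $a/b\to1$, and $a\asymp b$ means that $a/b$ eventually lies between two positive constants. We abbreviate $u_\tau(t)=u(t-\tau(t))$.

## II. Problem Statement and Preliminaries

We study the system
$$\dot x(t)=g\bigl(x(t),x(t-\tau(t))\bigr),\qquad t\ge0,\tag{1}$$
on $\mathbb R^n_+$, with a continuous nonnegative initial function, and its delay-free version
$$\dot x=f(x):=g(x,x).\tag{2}$$
Throughout, $\tau\ge0$ is continuous and $t-\tau(t)\to\infty$. If only $f$ is given, take $g(x,y)=f(x)$.

### A. Preliminaries on Monotone Systems

**Assumption 1.** The map $g$ is locally Lipschitz, $g(0,0)=0$, and
$$x'\le x,\quad x_i'=x_i,\quad y'\le y\quad\Longrightarrow\quad g_i(x',y')\le g_i(x,y).\tag{3}$$
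The origin is asymptotically stable for (2).

For a map of $x$ alone, (3) is the Kamke condition.

**Proposition 1** ([3], proof of Theorem 1 and test T3). *Under Assumption 1, there are arbitrarily small $v>0$ such that $f(v)<0$ and all solutions of (1) and (2) with initial data in $[0,v]$ converge to the origin.*

**Definition 1.** A solution is *decaying* if $x(0)>0$ and $x(t)\to0$.

### B. Preliminaries on Max-separable Lyapunov Functions

By a max-separable Lyapunov function for (2) we mean a function $V(x)=\max_iV_i(x_i)$ on a box $[0,w]$, $w>0$, whose upper Dini derivative along (2) is negative for $x\neq0$. Each $V_i$ is required to be continuous, strictly increasing, zero at zero, and $C^1$ away from zero.

As in [3], such functions come from paths. Suppose that $\rho(s)>0$ is $C^1$ for large $s$, with $\rho'<0$, $\rho(s)\to0$ and $f(\rho(s))<0$. Then
$$V_i(x_i)=1/\rho_i^{-1}(x_i)\tag{4}$$
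defines a max-separable Lyapunov function. Indeed, if $V(x)=V_j(x_j)=1/s$, then $x\le\rho(s)$ and $x_j=\rho_j(s)$, so $f_j(x)\le f_j(\rho(s))<0$.

### C. Preliminaries on Tame Functions

A set or function is called *subanalytic* if it can be described by a first-order formula over the reals using polynomials and analytic functions restricted to compact boxes. It is *tame* if real powers are also allowed, and *definable* if the exponential function is allowed as well. These classes are the o-minimal structures $\mathbb R_{\rm an}\subset\mathbb R_{\rm an}^{\mathbb R}\subset\mathbb R_{\rm an,exp}$.

**Proposition 2** ([11]; [12] for statement 4).

1. *A definable function on a half-line is eventually monotone and $C^1$, with a definable derivative. A definable family of nonempty sets has a definable selection.*
2. *As $s\to\infty$, a tame function is either eventually zero or asymptotic to $cs^r$ with $c\ne0$. If it is subanalytic, then $r$ is rational.*
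3. *If $h_1,h_2$ are continuous tame functions on a compact tame set and $h_1$ vanishes wherever $h_2$ does, then $|h_1|\le C|h_2|^\theta$ for some $C$ and $\theta\in(0,1]$.*
4. *The domain of a tame function of two real variables $(\lambda,\mu)$ is covered by finitely many tame sets, on each of which the function equals $a(\lambda)|\mu-\phi(\lambda)|^rU(\lambda,\mu)$, with $a,\phi$ tame, $r\in\mathbb R$ and $\frac12<U<2$.*

For a positive definable function $h$, statement 1 shows that $h'/h$ and $sh'/h$ have limits in $[-\infty,\infty]$. L'Hôpital's rule therefore gives
$$\frac{\log h}{\log s}\to-q\ \Longrightarrow\ -\frac{sh'}{h}\to q,\qquad \frac{\log h}{s}\to-\xi\ \Longrightarrow\ -\frac{h'}h\to\xi.\tag{5}$$

**Assumption 2.** The restriction of $g$ to some box $[0,d]^{2n}$, $d>0$, is tame.

This holds if $g$ is analytic near the origin. It also allows maxima, minima and real powers.

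We fix $v$ as in Proposition 1, so small that $2v\le\min\{1,d\}\mathbf 1$. We also fix $L$ such that $|g(x,y)-g(x',y')|\le L(|x-x'|+|y-y'|)$ on $[0,2v]^2$.

### D. Main Goals

Our goals are (i) to determine the decay law of each component of a decaying solution from static equations, (ii) to realize these laws by a Lyapunov function of the form (4), and (iii) to describe how they respond to delays and scalings.

## III. Decay Rates of Monotone Nonlinear Systems

For small vectors $\mu,\lambda\ge0$, let $Z(\mu,\lambda)$ be the greatest solution in $[0,v]$ of
$$g(z,z+\mu z)+\lambda z=0.\tag{6}$$
It exists by Lemma 2 in the Appendix. In particular, $Z(0,\lambda)$ is the greatest small equilibrium of $\dot z=f(z)+\lambda z$. Our first result shows that these equilibria determine the decay of (2).

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let $\mathcal S$ be the set of indices $i$ with $Z_i(0,\mathbf 1/t)>0$ for all large $t$, and put $q_j=1$ for $j\notin\mathcal S$. For $i\in\mathcal S$ there are $q_i,c_i>0$ such that*
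$$Z_i(0,\mathbf 1/t)\asymp t^{-q_i},\qquad Z_i(0,q/t)\sim c_it^{-q_i}.$$
*There are also numbers $\xi_j\in(0,\infty)$, $j\notin\mathcal S$, and a definable max-separable Lyapunov function $V$ such that every decaying solution of (2) satisfies:*

1. *$x_i(t)\sim c_it^{-q_i}$ for $i\in\mathcal S$;*
2. *$t^{-1}\log x_j(t)\to-\xi_j$ for $j\notin\mathcal S$;*
3. *$V_i(x_i(t))\sim1/t$ for every $i$.*

*If $f$ is subanalytic near the origin, in particular if it is analytic, then the $q_i$ are rational.*

*Proof.* See Appendix A. ∎

The static equation is thus solved twice. The first solution gives the exponents. Inserting these exponents as discount rates then gives the leading coefficients. Unlike the function in [2], $V$ is obtained without integrating (2).

**Example 1.** Consider the cooperative system
$$\dot x_1=x_2^3-x_1^2-x_1^3,\qquad \dot x_2=x_1^2-x_2^3.$$
The derivative of $x_1+x_2$ is $-x_1^3$, and LaSalle's principle gives asymptotic stability. The Jacobian vanishes at the origin, and the leading terms cancel on the curve $x_1^2=x_2^3$.

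For $\lambda>0$, the vector $z=Z(0,\lambda)$ is nonzero, because small points on the first axis satisfy $f(z)+\lambda z\ge0$. Adding the two static equations gives $z_1^3=\lambda_1z_1+\lambda_2z_2$. Hence $\lambda_2z_2=o(z_1^2)$, and the second equation gives $z_2^3\sim z_1^2$. For $\lambda_1\asymp\lambda_2\to0$ we obtain $z_1\sim\lambda_2^{3/7}$ and $z_2\sim\lambda_2^{2/7}$. Thus $q=(3/7,2/7)$, and every decaying solution satisfies
$$x_1(t)\sim\Bigl(\frac2{7t}\Bigr)^{3/7},\qquad x_2(t)\sim\Bigl(\frac2{7t}\Bigr)^{2/7}.$$

**Remark 1.** Monotonicity cannot be replaced by positivity. For
$$\dot x_1=-x_1^2,\qquad \dot x_2=-ax_1x_2-x_2^2,$$
the function $1/x_2$ solves a linear equation. If $a=1$, then $x_2\sim1/(t\log t)$. If $a>1$, then $x_2\sim Ct^{-a}$, where $C$ depends on the initial state. This exponent may be irrational, and it changes when the second equation is scaled.

Tameness cannot be replaced by smoothness either: positive solutions of $\dot x=-x^2e^{-1/x}$ satisfy $x\sim1/\log t$.

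## IV. Decay Rates of Monotone Systems with Delays

Following [5], [8], we measure time by a clock that advances by about one unit over each delay interval.

**Assumption 3.** There is a $C^1$ function $\sigma$, defined for large $t$, such that
$$\dot\sigma>0,\qquad\sigma(t)\to\infty,\qquad\sigma(t)-\sigma(t-\tau(t))\to1,$$
and one of the following holds:

- **(A)** $\dot\sigma\sim\ell(\sigma)$, where $\ell(s)=bs^{-m}$, $b>0$, $m\ge0$;
- **(B)** $\dot\sigma\sim\ell(\sigma)$, where $\ell(s)=be^{-\eta s}$, $b,\eta>0$;
- **(C)** $\dot\sigma=o(e^{-N\sigma})$ for every $N$, in which case we set $\ell=0$.

The delay need not be differentiable or monotone. Direct substitution verifies the following cases.

| Delay | Clock $\sigma(t)$ | Case |
|---|---|---|
| $\tau\sim at^\beta$, $a>0$, $0\le\beta<1$ | $t^{1-\beta}/(a(1-\beta))$ | (A), $m=\beta/(1-\beta)$ |
| $\tau\sim at$, $0<a<1$ | $(\log t)/\eta$ | (B), $\eta=-\log(1-a)$ |
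| $\log(t-\tau)\sim\gamma\log t$, $0<\gamma<1$ | $(\log\log t)/\log(1/\gamma)$ | (C) |

Put $\ell_0=\ell$ in case (A) and $\ell_0=0$ otherwise. For a vector $\omega>0$ and large $s$, define
$$\zeta(s;\omega)=Z\bigl(\omega/s,\ \ell_0(s)\,\omega/s\bigr).$$

**Theorem 2.** *Let Assumptions 1–3 hold. Let $\mathcal S$ be the set of indices $i$ with $\zeta_i(s;\mathbf 1)>0$ for all large $s$, and put $q_j=1$ for $j\notin\mathcal S$. For $i\in\mathcal S$ there are $q_i,c_i>0$ such that*
$$\zeta_i(s;\mathbf 1)\asymp s^{-q_i},\qquad\zeta_i(s;q)\sim c_is^{-q_i}.\tag{7}$$
*There are also numbers $\xi_j\in(0,\infty]$, $j\notin\mathcal S$, and a definable max-separable Lyapunov function $V$ for (2), depending only on $g$ and $\ell$, such that every decaying solution of (1) satisfies:*

1. *$x_i(t)\sim c_i\sigma(t)^{-q_i}$ for $i\in\mathcal S$;*
2. *$\sigma(t)^{-1}\log x_j(t)\to-\xi_j$ for $j\notin\mathcal S$;*
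3. *$V_i(x_i(t))\sim1/\sigma(t)$ whenever $i\in\mathcal S$ or $\xi_i<\infty$.*

*The $q_i$ are rational if $g$ is subanalytic near the origin and, in case (A), $m$ is rational.*

*Proof.* See Appendix A. ∎

The rates $\xi_j$ and the function $V$ also come from a static equation. Define $Y(s,z)$ and $W(s,z)$ by
$$\begin{aligned}Y_i&=(1+q_i/s)z_i,&W_i&=q_iz_i/s,&&i\in\mathcal S,\\ Y_j&=z_j^{1-1/s},&W_j&=(z_j/s)\log(1/z_j),&&j\notin\mathcal S,\end{aligned}$$
with $W_j=0$ when $z_j=0$. For $N>0$ and large $s$, let $\rho^N(s)$ be the greatest solution in $[0,v]$ of
$$g\bigl(z,Y(s,z)\bigr)+\ell(s)W(s,z)+e^{-Ns}\mathbf 1=0.\tag{8}$$
The proof shows that
$$\xi_j=\lim_{N\to\infty}\xi_j^N,\qquad\text{where}\quad\xi_j^N=-\lim_{s\to\infty}s^{-1}\log\rho^N_j(s),\tag{9}$$
and that $V$ is given by (4) with $\rho=\rho^N$, for any sufficiently large $N$.

We next compare different delays and scalings of the same system.

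**Theorem 3.** *Let Assumptions 1 and 2 hold, and let $\mathcal S$ and $q$ be the delay-free data of Theorem 1.*

1. *Let $\tau$ be bounded, and let $\Delta(t)$ be a measurable diagonal matrix with diagonal entries in $[1/K,K]$ for some $K\ge1$. Then every decaying solution of $\dot x=\Delta(t)g(x,x_\tau)$ satisfies $x_i(t)\asymp t^{-q_i}$ for $i\in\mathcal S$, and $-\log x_j(t)\asymp t$ for $j\notin\mathcal S$.*
2. *For $i\in\mathcal S$ and $0\le\beta<1$, define $\nu_i(\beta)$ by $Z_i(t^{\beta-1}\mathbf 1,t^{-1}\mathbf 1)\asymp t^{-\nu_i(\beta)}$. If $\tau(t)\sim at^\beta$ with $a>0$, then every decaying solution of (1) satisfies*
$$x_i(t)\sim C_i(a,\beta)\,t^{-\nu_i(\beta)},\qquad i\in\mathcal S,$$
*with $C_i(a,\beta)>0$. The other components are $O(\exp(-ct^{1-\beta}))$ for some $c>0$.*
3. *Each $\nu_i$ is continuous, nonincreasing and piecewise affine with finitely many pieces. Moreover, $\nu_i(0)=q_i$, and $\nu_i(\beta)/(1-\beta)$ is nondecreasing.*

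*Proof.* See Appendix B. ∎

**Remark 2.** Statement 1 covers the nonlinear scalings $\dot x_i=\psi_i(x_i,f_i(x))$ of [3] whenever $1/K\le\psi_i(x_i,y)/y\le K$ for $y\ne0$. Some such restriction is needed, since $\psi(x,y)=y^3$ turns $\dot x=-x$ into $\dot x=-x^3$.

**Example 2.** Delay the couplings in Example 1, so that
$$g(x,y)=\bigl(y_2^3-x_1^2-x_1^3,\ \ y_1^2-x_2^3\bigr).$$
For $\mu>0$, the vector $z=Z(\mu,\lambda)$ is nonzero, because the left side of (6) is nonnegative at $(\varepsilon^3,\varepsilon^2)$ for small $\varepsilon$. Adding the static equations shows again that $z_2^3\sim z_1^2$. Along the curves $\zeta(s;\omega)$ it also gives
$$z_1\sim2\mu_1+3\mu_2+\lambda_2z_1^{-4/3}.$$
Hence $\nu_1(\beta)=\min\{3/7,\,1-\beta\}$ and $\nu_2=\frac23\nu_1$.

For $\beta<4/7$, the delay changes neither the exponents nor the coefficients found in Example 1. For $4/7<\beta<1$, and in cases (B) and (C), we obtain $q=(1,2/3)$ and $x_1(t)\sim4/\sigma(t)$. For instance, $\tau(t)=t/2$ gives $x_1(t)\sim4\log2/\log t$.

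## V. Applications of the Main Results

### A. Homogeneous Monotone Systems

Let $r>0$ be a vector and write $\theta^r=(\theta^{r_1},\dots,\theta^{r_n})$. The map $g$ is homogeneous of degree $p$ if $g(\theta^rx,\theta^ry)=\theta^p\theta^rg(x,y)$ for all $\theta>0$. The next result sharpens the bounds $x_i=O(t^{-r_i/p})$ of [4] to asymptotic equalities for tame fields.

**Corollary 1.** *Let Assumptions 1 and 2 hold, with $g$ homogeneous of degree $p>0$. Suppose that $\tau=0$, or that $\tau\sim at^\beta$ with $a>0$ and $0\le\beta<1$. Then every decaying solution satisfies $x_i(t)\sim c_it^{-r_i/p}$, where $c>0$ is the greatest nonnegative solution of $f(c)+rc/p=0$.*

*Proof.* Let $G(\mu,\lambda)$ be the set of $z\in\mathbb R^n_+$ at which the left side of (6) is nonnegative. Homogeneity gives $\theta^rG(\mu,\lambda)=G(\mu,\theta^p\lambda)$, and this set lies in $G(\mu,\lambda)$ when $\theta\le1$.

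For small parameters, Lemma 2 shows that every point of $G\cap[0,v]$ is strictly below $v$. A point of $G$ outside $[0,v]$ could be shrunk until it first enters the box, which would contradict this. Hence $G\subset[0,v]$, and $Z(\mu,\theta^p\lambda)=\theta^rZ(\mu,\lambda)$ for $\theta\le1$. If $\lambda>0$, then $G(0,\lambda)$ contains small points on every axis, so $Z>0$.

Since $Z$ is continuous from above (see the Appendix), for fixed $\omega>0$ we obtain
$$Z(\mu,\omega/t)\sim t^{-r/p}\max G(0,\omega)\qquad\text{as }t\to\infty,\ \mu\to0.$$
Thus every index lies in $\mathcal S$ and $\nu_i(\beta)=r_i/p$. For the clock in the table, $\ell(\sigma)q/\sigma=r/(pt)$. Theorem 2 now gives $x(t)\sim Z(q/\sigma,r/(pt))\sim t^{-r/p}c$. If $\tau=0$, use Theorem 1. ∎

### B. Scalar Equations with Large Delays

Consider $\dot x=-a_0x^k+b_0x_\tau^k$, with $a_0>b_0>0$ and $k>1$, in case (B). Here $\mathcal S$ is empty. Dividing (8) by $z^k$ gives
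$$a_0=b_0e^{k\xi^N}+o(1)+e^{((k-1)\xi^N-\eta+o(1))s}+e^{(k\xi^N-N+o(1))s}.$$
It follows from (9) that
$$\xi=\min\Bigl\{\frac1k\log\frac{a_0}{b_0},\ \frac{\eta}{k-1}\Bigr\}.$$
In case (C), the second entry is absent. This recovers the logarithmic rates of [5] for power nonlinearities, including the threshold between the two proportional regimes.

For its scalar equation, [5] also treats regularly varying nonlinearities and all sublinear delays, and it gives two-sided bounds when the second entry is the smaller one. Those refinements are not contained in Theorem 2.

### C. Polynomial Monotone Systems

**Corollary 2.** *Under Assumption 1, if $f$ is polynomial with rational coefficients, then the data $\mathcal S$, $q_i$ and $c_i$ of Theorem 1 can be computed exactly, and the $c_i$ are algebraic.*

*Proof.* By quantifier elimination, one can find a rational $v>0$ such that $f(v)<0$ and $f(z)\ge0$ has no nonzero solution in $[0,v]$. Any such $v$ gives the same $Z(0,\lambda)$ for small $\lambda$, because $Z(0,\lambda)\to0$. For rational $\omega$, quantifier elimination then describes $t\mapsto Z(0,\omega/t)$ as a semialgebraic map over $\mathbb Q$. Compute its leading Puiseux terms, first for $\omega=\mathbf 1$ and then for $\omega=q$. ∎

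## VI. Conclusions

For an asymptotically stable monotone system with a locally Lipschitz tame vector field, static equations determine how each component of a decaying solution converges. This holds without delays and for the delays of Assumption 3. Components in $\mathcal S$ are determined up to a factor $1+o(1)$. For the others we determine the logarithmic rate, and linear systems show that their leading coefficients can depend on the initial data. The power-law exponents are insensitive to bounded delays and sector-bounded scalings. Unbounded delays outside Assumption 3 are not treated here.

## Appendix

We begin with two lemmas of standard type. Given $t_0$, write $t_0'=\inf_{t\ge t_0}(t-\tau(t))$. Note that $t_0'\to\infty$ as $t_0\to\infty$.

**Lemma 1.** *Let $\Delta(t)$ be a bounded measurable nonnegative diagonal matrix. Let $u,\bar u:[t_0',\infty)\to\mathbb R^n_+$ be bounded and continuous. Suppose that on $[t_0,\infty)$ they are locally Lipschitz and satisfy $\dot u\le\Delta g(u,u_\tau)$ and $\dot{\bar u}\ge\Delta g(\bar u,\bar u_\tau)$ almost everywhere. If $u\le\bar u$ on $[t_0',t_0]$, then $u\le\bar u$ on $[t_0,\infty)$.*

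*Proof.* Let $D(t)$ be the maximum of $(u_i-\bar u_i)^+$ over all $i$ and over $[t_0',t]$. Wherever $u_i>\bar u_i$, condition (3) gives
$$g_i(u,u_\tau)\le g_i(u\vee\bar u,\,u_\tau\vee\bar u_\tau)\le g_i(\bar u,\bar u_\tau)+CD(t).$$
Hence $D(t)\le C'\int_{t_0}^tD$, and Gronwall's inequality gives $D=0$. ∎

A point $z\in[0,v]$ with $f(z)\ge0$ therefore stays below the solution of (2) that starts at $v$. Thus
$$z\in[0,v],\quad f(z)\ge0\quad\Longrightarrow\quad z=0.\tag{10}$$
Replacing $y$ and all entries of $x$ except $x_i$ by zero in (3) shows that $g_i(x,y)\ge-Cx_i$ on bounded sets, with $C=L$ on $[0,2v]^2$. Hence every decaying solution, also in the presence of $\Delta$, satisfies
$$x(t)\ge e^{-Ct}x(0)>0\qquad\text{for some }C.\tag{11}$$

**Lemma 2.** *Let $F:[0,v]\to\mathbb R^n$ be continuous and satisfy the Kamke condition, with $F(0)\ge0>F(v)$. Then $\{F\ge0\}$ has a greatest element $z$. It satisfies $z<v$ and $F(z)=0$.*

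*Proof.* The set is nonempty and compact, and it is closed under $\vee$ by the Kamke condition. A maximizer $z$ of $\sum_i z_i$ is therefore its greatest element. If $z_i=v_i$, then $F_i(z)\le F_i(v)<0$, which is impossible. If $F_i(z)>0$, a small increase of $z_i$ keeps $F_i$ positive and does not decrease any other component of $F$. This contradicts maximality. ∎

For $(\mu,\lambda,\varepsilon)\ge0$ in a fixed small box, Lemma 2 applies to $g(z,z+\mu z)+\lambda z+\varepsilon\mathbf 1$. Denote the greatest element by $Z(\mu,\lambda,\varepsilon)$, so that $Z(\mu,\lambda)=Z(\mu,\lambda,0)$. This map is tame, is subanalytic if $g$ is, and is nondecreasing in all parameters.

It is also *continuous from above*. If parameters $\pi_k\ge\pi$ tend to $\pi$, then every limit point of $Z(\pi_k)$ is at least $Z(\pi)$ and satisfies the inequality defining $Z(\pi)$, so it equals $Z(\pi)$. By (10), $Z\to0$ as the parameters tend to zero.

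### A. Proof of Theorems 1 and 2

Theorem 1 follows by applying Theorem 2 to $g(x,y)=f(x)$ with $\tau=1$, $\sigma(t)=t$ and $\ell=1$. The rates $\xi_j$ are then finite by (11). We prove Theorem 2 in six steps.

*Step 1: The static exponents.* The map $\zeta(s;\mathbf 1)$ is tame and nonincreasing, and it tends to zero. Proposition 2.2 gives the exponents $q_i>0$ and the statement on rationality. Fix a large $s_0$ such that $\zeta(s_0;\mathbf 1)$ vanishes outside $\mathcal S$.

Choose $K\ge1$ with $K^{-1}\mathbf 1\le q\le K\mathbf 1$. Monotonicity of $Z$ and $\ell_0$ gives
$$\zeta(Ks;\mathbf 1)\le\zeta(s;q)\le\zeta(s/K;\mathbf 1).$$
Together with Proposition 2.2, this proves (7). It also shows that $\zeta(s;q)$ eventually vanishes outside $\mathcal S$.

Let $\delta=1/s_0$. Put $\mu_i(s)=q_i/s$ for $i\in\mathcal S$ and $\mu_j(s)=\delta$ for $j\notin\mathcal S$. For large $s$, the vector $Z(\mu(s),\ell_0(s)\mu(s))$ is at most $\zeta(s_0;\mathbf 1)$, so it too vanishes outside $\mathcal S$. On such vectors, its static equation coincides with that of $\zeta(s;q)$. By maximality of both solutions,
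$$Z\bigl(\mu(s),\ell_0(s)\mu(s)\bigr)=\zeta(s;q).\tag{12}$$

*Step 2: The path.* Fix $N>0$. The left side of (8) is continuous in $z$ and satisfies the Kamke condition. It is positive at $z=0$, and at $z=v$ it tends to $f(v)<0$. Lemma 2 therefore defines $\rho(s)=\rho^N(s)$ for large $s$, and $\rho$ is definable.

The left side of (8) is nonnegative at $\zeta(s;q)$. Also, (8) implies $0\ge-L\rho_k+e^{-Ns}$ for each $k$. Hence
$$\rho(s)\ge\zeta(s;q),\qquad\rho(s)\ge L^{-1}e^{-Ns}\mathbf 1.\tag{13}$$

For an upper bound, let $\delta'=\log(1+\delta)$. For a scalar $z\in[0,1]$ and $s\ge2$,
$$z^{1-1/s}\le(1+\delta)z+e^{-\delta's/2},\qquad\frac zs\log\frac1z\le\delta z+e^{-\delta's/2}.$$
Indeed, if $z\ge e^{-\delta's}$, the first terms on the right suffice. Otherwise, both left sides are at most $\sqrt z\le e^{-\delta's/2}$. Insert these bounds in (8), use (3) and the Lipschitz property, and note that $\ell-\ell_0$ is zero or exponentially small. By maximality of $Z$, there is $\gamma>0$ such that
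$$\rho(s)\le Z\bigl(\mu(s),\ell_0(s)\mu(s),e^{-\gamma s}\bigr)\qquad\text{for large }s.\tag{14}$$

For $j\notin\mathcal S$, the tame function $\varepsilon\mapsto Z_j(\delta\mathbf 1,\delta\ell_0(s_0)\mathbf 1,\varepsilon)$ tends to zero with $\varepsilon$, so it is $O(\varepsilon^r)$ for some $r>0$. By (14), $\rho_j$ decays exponentially. The limit $\xi_j^N$ in (9) exists by Proposition 2.1, and by (13) it lies in $(0,N]$.

For the remaining components, let $\varepsilon(s)$ be the supremum of the admissible $\varepsilon$ for which
$$\bigl|Z(\mu(s),\ell_0(s)\mu(s),\varepsilon)-\zeta(s;q)\bigr|\le s^{-K-1}.$$
This function is tame, and it is positive by (12) and continuity from above. By Proposition 2.2, it eventually exceeds $e^{-\gamma s}$. Now (13) and (14) give
$$\rho_i(s)\sim c_is^{-q_i},\qquad i\in\mathcal S.\tag{15}$$
We set $\xi_i^N=0$ for $i\in\mathcal S$.

Write $y(s)=Y(s,\rho(s))$ and $w(s)=W(s,\rho(s))$. Let $h_k(s)=q_k/s$ for $k\in\mathcal S$ and $h_k(s)=\xi_k^N$ otherwise. By (5) and the definitions of $Y$ and $W$,
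$$-\frac{\rho_k'}{\rho_k}\sim h_k,\qquad\log\frac{y_k}{\rho_k}\sim h_k,\qquad\frac{w_k}{\rho_k}\sim h_k.\tag{16}$$
In particular, $\rho'<0$ eventually. Integrating the first relation gives $\log(\rho_k(s-\kappa)/\rho_k(s))\sim\kappa h_k(s)$ for each fixed $\kappa>0$. Consequently, if $0<\kappa<1$, then
$$\rho(s-\kappa)\le y(s),\qquad-\kappa\rho'(s)\le w(s)\qquad\text{for large }s.\tag{17}$$
If $\kappa>1$, both inequalities are reversed.

*Step 3: The upper bound.* Let $x$ be a decaying solution and fix $\kappa\in(0,1)$. Choose $s_1$ such that, on $[s_1-1,\infty)$, $\rho$ is $C^1$ and decreasing, $w\le\mathbf 1$, and (17) holds. Then choose $t_0$ so large that:

- $\sigma(t_0)\ge s_1$, and $x\le\rho(s_1)$ on $[t_0',t_0]$;
- $\kappa(\sigma-\sigma_\tau)\le1$ on $[t_0,\infty)$;
- on $[t_0,\infty)$, $\kappa\dot\sigma\le\ell(\sigma)$ in cases (A) and (B), and $\dot\sigma\le e^{-N\sigma}$ in case (C).

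Define
$$s(t)=s_1+\kappa^2\bigl(\sigma(t)-\sigma(t_0)\bigr)^+,\qquad u(t)=\rho(s(t)).$$
For $t\ge t_0$ we have $s\le\sigma$ and $s_\tau\ge s-\kappa$. Thus $u_\tau\le y(s)$ by (17). Since $\ell$ is nonincreasing, (17) and (8) give
$$-\dot u\le\kappa\dot\sigma\,w(s)\le\ell(s)w(s)+e^{-Ns}\mathbf 1=-g\bigl(\rho(s),y(s)\bigr)\le-g(u,u_\tau).$$
By Lemma 1, $x\le u$. As $s(t)\sim\kappa^2\sigma(t)$, letting $\kappa\uparrow1$ yields
$$\limsup_{t\to\infty}\sigma^{q_i}x_i\le c_i\quad(i\in\mathcal S),\qquad\liminf_{t\to\infty}\frac{-\log x_j}{\sigma}\ge\xi_j^N\quad(j\notin\mathcal S).\tag{18}$$

*Step 4: Removing the forcing term.* The term $e^{-Ns}\mathbf 1$ prevents us from simply reversing Step 3. We remove it by discarding the smallest components of $\rho$.

For an index set $\mathcal J$, let $P$ be the coordinate projection onto $\mathcal J$, and put
$$\mathcal D_{\mathcal J}=\{(z,z')\in[0,2v]^2:z=Pz,\ z'=Pz'\},\qquad\mathcal E_{\mathcal J}=\mathcal D_{\mathcal J}\cap\{g\ge0\}.$$
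The set $\mathcal E_{\mathcal J}$ contains the origin. Let $g^-$ denote the negative part of $g$. By Proposition 2.3, there are $C$ and $\theta\in(0,1]$ such that, for every $\mathcal J$,
$$\operatorname{dist}(\cdot,\mathcal E_{\mathcal J})\le C|g^-|^\theta\quad\text{on }\mathcal D_{\mathcal J}.\tag{19}$$
These constants do not depend on $N$.

Set $\eta=0$ in cases (A) and (C). Given $B_0>0$, define $B_{l+1}=(B_l+\eta+1)/\theta$, and take any $N\ge B_{n+1}$. One of the $n+1$ disjoint intervals $(B_l,B_{l+1})$, $0\le l\le n$, contains none of the numbers $\xi_k^N$. Call it $(B,B')$, and let
$$\mathcal J=\{k:\xi_k^N\le B\}\supset\mathcal S.$$
The ratios $y_k/\rho_k$ are bounded by (16), so
$$E(s):=L\bigl(|\rho-P\rho|+|y-Py|\bigr)+e^{-Ns}\le e^{-(B'-o(1))s}.$$
By (8) and (3),
$$g_k(P\rho,Py)+\ell w_k\ge-E\quad(k\in\mathcal J),\qquad g_k(P\rho,Py)\ge0\quad(k\notin\mathcal J).$$

We claim that there are nonnegative definable maps $\tilde\rho,\tilde y,\tilde w$, vanishing outside $\mathcal J$, such that
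$$g(\tilde\rho,\tilde y)+\ell\tilde w\ge0,\tag{20}$$
and such that, for $k\in\mathcal J$, they satisfy (16) and $\tilde\rho_k\sim\rho_k$.

In cases (A) and (B), take $\tilde\rho=P\rho$, $\tilde y=Py$ and $\tilde w=P(w+(E/\ell)\mathbf 1)$. For $k\in\mathcal J$ we have $\ell w_k\ge e^{-(B+\eta+o(1))s}$. Since $B'\ge B+\eta+1$, it follows that $\tilde w_k\sim w_k$, as required.

In case (C), $\ell=0$ and so $|g^-(P\rho,Py)|\le E$. Select definably a point $(\tilde\rho,\tilde y)$ of $\mathcal E_{\mathcal J}$ nearest to $(P\rho,Py)$, and put $\tilde w=Pw$. By (19), the displacement is at most $e^{-(B+1-o(1))s}$. For $k\in\mathcal J$, the ratios $\tilde\rho_k/\rho_k$ and $\tilde y_k/y_k$ are therefore $1+O(e^{-s/2})=1+o(h_k)$. This preserves the last two relations in (16), and the first follows from (5). The claim is proved.

*Step 5: The lower bound.* Fix $\kappa>1$. As in Step 2, there is $s_1$ such that, for $s\ge s_1$, the map $\tilde\rho$ is $C^1$ and nonincreasing, and
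$$\tilde\rho(s-\kappa)\ge\tilde y(s),\qquad-\kappa\tilde\rho'(s)\ge\tilde w(s).$$
Choose $t_0$ such that $t_0'\ge0$ and $\sigma(t_0')>0$, and such that $\kappa(\sigma-\sigma_\tau)\ge1$ and $\kappa\dot\sigma\ge\ell(\sigma)$ on $[t_0,\infty)$. By (11), there is $M\ge s_1$ with $\tilde\rho(M)\le x$ on $[t_0',t_0]$. Define
$$s(t)=M+\kappa^2\sigma(t),\qquad u(t)=\tilde\rho(s(t)).$$
Then $u\le x$ on $[t_0',t_0]$. For $t\ge t_0$ we have $s\ge\sigma$ and $s_\tau\le s-\kappa$, so $u_\tau\ge\tilde y(s)$. By (20),
$$\dot u\le-\kappa\dot\sigma\,\tilde w(s)\le-\ell(s)\tilde w(s)\le g\bigl(\tilde\rho(s),\tilde y(s)\bigr)\le g(u,u_\tau).$$
Lemma 1 gives $u\le x$. Letting $\kappa\downarrow1$ yields
$$\liminf_{t\to\infty}\sigma^{q_i}x_i\ge c_i\quad(i\in\mathcal S),\qquad\limsup_{t\to\infty}\frac{-\log x_j}\sigma\le\xi_j^N\quad(j\in\mathcal J\setminus\mathcal S).\tag{21}$$

*Step 6: Conclusion.* Statement 1 follows from (18) and (21).

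The path $\rho^N$ is nonincreasing in $N$. Hence $\xi_j^N$ is nondecreasing in $N$, and $\xi_j\in(0,\infty]$ is well defined by (9). If $\xi_j=\infty$, statement 2 follows from (18), which holds for every $N$.

Now choose $B_0$ larger than every finite $\xi_j$. For each $N\ge B_{n+1}$, all indices with finite $\xi_j$ belong to $\mathcal J$. For these indices, (18) and (21) give $-\sigma^{-1}\log x_j\to\xi_j^N$. The left side does not depend on $N$, so $\xi_j^N=\xi_j$. This proves statement 2.

Finally, fix such an $N$. Since $y\ge\rho$, equation (8) gives $f(\rho)\le g(\rho,y)<0$. Thus (4) defines a max-separable Lyapunov function. For $i\in\mathcal S$, statement 1 and (15) imply $\rho_i^{-1}(x_i(t))\sim\sigma(t)$. When $\xi_j<\infty$, the same conclusion follows from statement 2 and $\log\rho_j(s)\sim-\xi_js$. This proves statement 3. ∎

### B. Proof of Theorem 3

For small scalars $\mu,\lambda\ge0$, write $Z[\mu,\lambda]=Z(\mu\mathbf 1,\lambda\mathbf 1)$. We first show that
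$$Z[0,\lambda]\le Z[\mu,\lambda]\le Z[0,\lambda+L\mu].\tag{22}$$
The left inequality is monotonicity of $Z$. For the right one, put $z=Z[\mu,\lambda]$ and $y=(1+\mu)z$, which lies in $[0,v]$ for small parameters. Let $y'$ be $y$ with its $i$th entry replaced by $z_i$. Then
$$0=g_i(z,y)+\lambda z_i\le g_i(y',y)+\lambda z_i\le f_i(y)+(L\mu+\lambda)y_i.$$
Hence $z\le y\le Z[0,\lambda+L\mu]$.

*Statement 2.* For $\tau\sim at^\beta$, we have $\zeta(s;\mathbf 1)=Z[s^{-1},bs^{-1/(1-\beta)}]$. By (22), the set $\mathcal S$ of Theorem 2 equals that of Theorem 1.

Put $\lambda=s^{-1/(1-\beta)}$. Then $\zeta(s;\mathbf 1)$ lies between the values of the map $\lambda'\mapsto Z[\lambda'^{\,1-\beta},\lambda']$ at $\min\{1,b\}\lambda$ and $\max\{1,b\}\lambda$. The exponent of its $i$th component in $s$ is therefore $\nu_i(\beta)/(1-\beta)$. Since $\sigma$ is a constant multiple of $t^{1-\beta}$, Theorem 2 gives the claim.

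*Statement 3.* Taking $\mu=\lambda$ in (22) gives $\nu_i(0)=q_i$. As $\beta$ increases, $Z[\lambda^{1-\beta},\lambda]$ does not decrease, while $Z[\mu,\mu^{1/(1-\beta)}]$ does not increase. Hence $\nu_i$ is nonincreasing and $\nu_i(\beta)/(1-\beta)$ is nondecreasing. Together, these two properties imply continuity.

Apply Proposition 2.4 to $Z_i[\mu,\lambda]$. For each $\beta$, the tame curve $\mu=\lambda^{1-\beta}$ stays in one of the finitely many covering sets for all small $\lambda$. For that set, $a(\lambda)\asymp\lambda^\alpha$ and $|\phi(\lambda)|\asymp\lambda^{\alpha'}$, where $\alpha'=\infty$ if $\phi$ vanishes near zero. Unless $1-\beta=\alpha'$, we obtain
$$\nu_i(\beta)=\alpha+r\min\{1-\beta,\alpha'\}.$$
Apart from finitely many points, the graph of $\nu_i$ thus lies in a finite union of lines. Being continuous, $\nu_i$ is piecewise affine with finitely many pieces.

*Statement 1.* For the upper bound, take the path $\rho$ from Step 2 of Appendix A with $\ell=1$ and $N=1$. By (22), its components in $\mathcal S$ have exponents $q_i$, and its other components decay exponentially.

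Choose $s_1$ as in Step 3 with $\kappa=\frac12$. Choose $t_0$ with $x\le\rho(s_1)$ on $[t_0',t_0]$, and choose $\epsilon>0$ with $\epsilon\sup\tau\le\frac12$ and $\epsilon\le1/(2K)$. Put $s(t)=s_1+\epsilon(t-t_0)^+$ and $u=\rho(s)$. For $t\ge t_0$, (17) gives $u_\tau\le y(s)$, and then (8) and (17) give
$$\Delta g(u,u_\tau)\le-w(s)/K\le\rho'(s)/(2K)\le\dot u.$$
By Lemma 1, $x\le u$.

For the lower bound, let $z(s)=Z(0,q/s)$. This map is nonincreasing and eventually vanishes outside $\mathcal S$. By (5), $f(z)=-qz/s\ge2z'$ for large $s$. For large $M$, the function $u(t)=z(M+2Kt)$ lies below $x$ on $[t_0',t_0]$ by (11), and it satisfies
$$\Delta g(u,u_\tau)\ge\Delta f(u)\ge Kf(u)\ge\dot u.$$
Hence $u\le x$ by Lemma 1. These two bounds, together with (11) for the components outside $\mathcal S$, prove the statement. ∎
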